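# Relational Invariants in Polynomial Time, Precise up to a Relaxation of Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study systems of equations over the rationals with addition, multiplication by positive factors, minimum, maximum and linear programming operators. Gawlitza and Seidl compute the least solution of a system with $m$ maxima in time $2^m$ times a polynomial. We compute, deterministically and in time $1/\varepsilon$ times a polynomial in the input size and $\log(1/\varepsilon)$, a post-solution that is at least as precise as the least solution of the system whose additive constants are relaxed by a relative error $\varepsilon$. All coefficients stay exact. The method is a reduction to the recent polynomial-time algorithm for approximate fixpoints of maps that are nonexpansive in the maximum norm. It yields inductive invariants with the same guarantee for all affine programs over all template domains. It also yields an exact algorithm in which $m$ is replaced by a parameter $\omega\le m$. This algorithm takes polynomial time with high probability when the constants and the operands of maxima are randomly perturbed. Under the strong exponential time hypothesis, neither $1/\varepsilon$ nor $2^m$ can be replaced by a smaller power.

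## 1 Introduction

A numerical program analysis looks for bounds that hold whenever control reaches a given program point. In abstract interpretation [4], such bounds are the post-solutions of a system of monotone equations. Each post-solution is an inductive invariant, and the least one is the best invariant that the abstract domain can express. Widening finds a post-solution quickly, but says nothing about its quality. We ask how much precision can be guaranteed in polynomial time. Our setting is the template constraint matrix domain of Sankaranarayanan et al. [18], which includes intervals, zones and octagons.

Two kinds of strategy iteration are available for this domain. Min-strategy iteration [3, 9] descends through post-solutions and may stop above the least one. Gawlitza and Seidl [11] instead iterate on max-strategies and obtain the least solution of every system of *rational equations with linear programming (LP) operators*. For $n$ variables and $m$ maxima they solve $3n\cdot\Pi(m+n)$ linear programs, where $\Pi$ counts strategy updates. They bound this count by $n2^m$ and ask whether, or in which circumstances, much better bounds hold. Later work covers quadratic templates [12] and succinct control flow graphs [10]. Monniaux and Seidl [16] make the evaluation of a single strategy cheaper. None of these works bounds the number of strategies by a polynomial.

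Much more is now known for the related games. A recent manuscript of OpenAI [17], explained by Fearnley [6], approximates fixpoints of maps that are nonexpansive in the maximum norm in polynomial time. Smoothed polynomial bounds are known for deterministic discounted and mean-payoff games [1, 15]. These results do not apply directly to rational equations. An expression such as $2\mathbf x-1$ is expansive, a system may have many isolated solutions, and we need the least one.

Our main contribution is an approximation scheme for *all* systems of [11]. Let $\mathcal E^{+\varepsilon}$ be the system $\mathcal E$ with every additive constant moved upwards by a relative error $\varepsilon$. In time $\varepsilon^{-1}\mathrm{poly}(|\mathcal E|,\log\frac1\varepsilon)$ we compute an exact post-solution of $\mathcal E$ that lies below the least solution of $\mathcal E^{+\varepsilon}$ (Theorem 3). There is no assumption on signs, magnitudes or expansion. For programs, this means that a property is proved within this time whenever some template invariant still proves it after the constant terms of the program are made uncertain by a factor $1+\varepsilon$ (Theorem 6).

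The scheme also improves exact solving. The exponent $m$ drops to a parameter $\omega\le m$ that depends only on the maxima left undecided by a small change of the constants (Theorem 4). If the constants are randomly perturbed, a given bound on the least solution is decided exactly in expected polynomial time. If the operands of maxima are perturbed as well, the whole least solution is computed in polynomial time with high probability (Theorem 5). In the worst case, the exponents of both $1/\varepsilon$ and $2^m$ are optimal under the strong exponential time hypothesis (Theorem 7). Without any hypothesis, max-strategy iteration can need $2^{m-3}$ steps (Theorem 8).

Our upper bounds use the algorithm of [17], which has not yet been refereed, as a black box. The reduction to it starts from a classical fact: a monotone homogeneous map on the positive orthant is nonexpansive in logarithmic coordinates [14]. This fails once positive and negative values cancel. We show that relaxing the constants alone creates enough slack to cut every dependency between values of opposite sign. The form of our guarantee follows $\delta$-complete decision procedures [8], and the probabilistic statements follow smoothed analysis [2, 20].

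Section 2 fixes notation and quotes the two algorithms we use. Section 3 develops the approximation scheme and Section 4 the exact algorithms. Section 5 treats affine programs, Section 6 proves the lower bounds, and Section 7 concludes.

## 2 Systems of Rational Equations with LP

Let $\overline{\mathbb R}=\mathbb R\cup\{-\infty,\infty\}$, and define $\overline{\mathbb Q}$ likewise. A sum with a summand $-\infty$ equals $-\infty$. Vectors are ordered componentwise. For a rational matrix $A$ with $r$ rows, a rational vector $c$ and $d\in\overline{\mathbb R}^r$, put
$$LP_{A,c}(d)=\sup\{c^Ty\mid y\text{ real},\ Ay\le d\},\qquad \sup\emptyset=-\infty .$$
A *system* $\mathcal E$ consists of equations $\mathbf x_i=e_i$, $i=1,\dots,n$, with right-hand sides
$$e::=a\mid \mathbf x_i\mid e_1+e_2\mid b\cdot e\mid e_1\vee e_2\mid e_1\wedge e_2\mid LP_{A,c}(e_1,\dots,e_r).$$
Here $\vee$ is maximum, $\wedge$ is minimum, $a\in\overline{\mathbb Q}$ and $b\in\mathbb Q^{>0}$. Only the leaves $a$ are called *constants*. The factors $b$ and the entries of $A$ and $c$ are *coefficients*.

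We write $|\mathcal E|$ for the size of $\mathcal E$ in bits and $m$ for its number of maxima. Time is counted in bit operations. A *post-solution* satisfies all equations with $\ge$ in place of $=$, and a *pre-solution* satisfies them with $\le$. By monotonicity there is a least solution $\mu^*$, and it is also the least post-solution.

Throughout, $\varepsilon\in\{1,\frac12,\frac14,\dots\}$ and $\rho=1+\varepsilon$. For $t\in\mathbb R$ and $a\in\overline{\mathbb R}$ define
$$\langle t\rangle a=\begin{cases}\rho^{t}a&\text{if }a\ge0,\\ \rho^{-t}a&\text{if }a<0.\end{cases}$$
This operation is monotone in $t$ and in $a$, fixes $0$ and $\pm\infty$, and satisfies $\langle t\rangle\langle t'\rangle a=\langle t+t'\rangle a$. We apply it to vectors componentwise. The systems $\mathcal E^{+\varepsilon}$ and $\mathcal E^{-\varepsilon}$ arise by replacing each constant $a$ with $\langle1\rangle a$ and $\langle-1\rangle a$, respectively. Their least solutions satisfy $\mu^{-\varepsilon}\le\mu^*\le\mu^{+\varepsilon}$.

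*Example 1.* For $\mathbf x=1\vee((2\mathbf x-2)\wedge10)$ we have $\mu^*=1$, and $\mu^{+\varepsilon}=\rho$ if $\varepsilon\le\frac14$. With $-1$ in place of $-2$ we still have $\mu^*=1$, but $\mu^{+\varepsilon}=10\rho$. So relaxation can cause a jump.

It is nevertheless much milder than an error in the coefficients. For $\mathbf x_1=1\vee3\mathbf x_2$, $\mathbf x_2=\frac13\mathbf x_1$ we have $\mu^{+\varepsilon}=\rho\mu^*$, whereas any increase of the factor $3$ sends both variables to $\infty$. □

Sums, positive multiples, minima and copies are special LP operators. For instance, $d_1+d_2=\sup\{y_1+y_2\mid y_1\le d_1,\,y_2\le d_2\}$. After introducing a variable for each subexpression, every equation therefore has one of the forms
$$\mathbf x_i=a_i,\qquad \mathbf x_i=\mathbf x_p\vee\mathbf x_q,\qquad \mathbf x_i=LP_{A,c}(\mathbf x_{j_1},\dots,\mathbf x_{j_r}).$$
This transformation takes polynomial time, preserves $m$ and commutes with relaxation. Post-solutions restrict to post-solutions of the original system, and the least solution restricts to the least solution. We assume this normal form in Sections 2–4.

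For an equation of the first form put $F_i\equiv-\infty$. For the others, let $F_i$ be the right-hand side and put $a_i=-\infty$. The system then reads $x=a\vee F(x)$, where $F$ is monotone and *homogeneous*:
$$F(\alpha x)=\alpha F(x)\qquad\text{for real }\alpha>0 .$$
Call $w$ *inductive* if $F(w)\le w$. Then $\mu^*$ is the least inductive vector above $a$, and $\mu^{+\varepsilon}$ is the least inductive vector above $\langle1\rangle a$.

Two vectors have the same *type* if they have $-\infty$ in the same places and $\infty$ in the same places. If $y$ vanishes at the infinite places of $x$, then $y^Tx$ is the sum over the finite places. Standard facts on linear programs and on the sizes of vertices are taken from [19].

**Lemma 1.** *Let $F_i(v)$ be finite. There is a set $Y$ of one or two nonnegative rational vectors of size $\mathrm{poly}(|\mathcal E|)$, vanishing at the infinite places of $v$, such that*
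$$F_i(v)=\max_{y\in Y}y^Tv,\qquad F_i(x)\le\max_{y\in Y}y^Tx\quad\text{for all $x$ of the type of $v$}.$$
*For $v\in\overline{\mathbb Q}^n$, such a set can be computed in polynomial time.*

*Proof.* For a maximum, take the unit vectors of the finite operands. For an LP operator, no argument is $-\infty$. Delete the rows whose argument is $\infty$. The remaining program has a finite optimum, so its dual attains that optimum at a vertex of $\{y\ge0\mid A^Ty=c\}$. The size of this vertex is polynomial in that of $A$ and $c$. Add up the entries that belong to the same variable. The inequality is weak duality. □

**Lemma 2.** *The finite entries of $\mu^*$ are rationals of size $\mathrm{poly}(|\mathcal E|)$.*

*Proof.* Consider vectors $x$ of the type of $\mu^*$. For each finite place $i$, require $x_i\ge a_i$ if equation $i$ is a constant. Otherwise require $x_i\ge y^Tx$ for the vectors $y$ that Lemma 1 provides at $\mu^*$. These inequalities define a polyhedron $Q$ of polynomial size that contains $\mu^*$. Let $x\in Q$. At a finite place $i$ we have $F_i(x\wedge\mu^*)\le F_i(x)\wedge F_i(\mu^*)\le x_i\wedge\mu_i^*$. At an infinite place we have $F_i(x\wedge\mu^*)\le\mu_i^*=x_i$. Thus $x\wedge\mu^*$ is inductive and lies above $a$, which gives $\mu^*\le x$. So $\mu^*$ is the least element of $Q$, and hence a vertex. □

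We use two known algorithms.

**Theorem 1 (Gawlitza and Seidl [11]).** *If at most $k$ maxima of a system $\mathcal E$, not necessarily in normal form, have variables in both operands, then $\mu^*$ can be computed in time $2^k\,\mathrm{poly}(|\mathcal E|)$.*

This is Theorem 6 of [11] together with the remark following its Theorem 4 and polynomial-time linear programming. The assignments computed there increase, so a maximum with a constant operand changes its choice at most twice.

**Theorem 2 (OpenAI [17, Theorem 8], in the form of [5, Theorem 1]).** *Let $H:[0,1]^d\to[0,1]^d$ be nonexpansive in the maximum norm. Suppose that an oracle returns $H(z)$ to any requested binary precision at dyadic points $z$. Given $0<\theta<1$, a deterministic algorithm finds a dyadic $z$ with $\|H(z)-z\|_\infty\le\theta$. It uses $\mathrm{poly}(d,\log\frac1\theta)$ oracle calls and bit operations, including the bits exchanged with the oracle.*

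## 3 Approximating Least Solutions

Our algorithm maintains a vector $l\ge a$ with $\langle1\rangle l\le\mu^{+\varepsilon}$. In each round it either finds an inductive vector between $l$ and $\langle1\rangle l$, or finds an entry of $l$ that can safely be raised. We first describe one round.

### 3.1 A Local Nonexpansive Map

Fix $l\in\overline{\mathbb Q}^n$. In this subsection, "polynomial" refers to $|\mathcal E|$, $\log\frac1\varepsilon$ and the sizes of $l$ and of any other arguments. Let $I$ be the set of places where $l$ is finite and nonzero, and let $s_k\in\{1,-1\}$ be the sign of $l_k$ for $k\in I$. Scaling moves entries of opposite signs in opposite directions:
$$\rho^{s_it}\cdot\langle t'\rangle l_k=\langle t'+s_is_kt\rangle l_k\qquad(i,k\in I).\tag{1}$$
For $i\in I$, $z\in[0,1]^I$ and $t\in\mathbb R$, define the vector $v^i(z,t)$ by
$$v^i_k(z,t)=\begin{cases}\langle z_k-t\rangle l_k&\text{if }k\in I\text{ and }s_k=s_i,\\ \langle2\rangle l_k&\text{otherwise.}\end{cases}$$
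Entries of the opposite sign are thus frozen at a generous value. We say that $t$ *passes* for $(i,z)$ if $F_i(v^i(z,t))\le l_i$. If $t$ passes, so does every larger number. Define $H:[0,1]^I\to[0,1]^I$ by
$$H_i(z)=\inf\bigl(\{t\in[0,1]\mid t\text{ passes for }(i,z)\}\cup\{1\}\bigr).$$

*Example 2.* Let $F_i(x)=x_j+x_k$, where $l_i,l_j>0>l_k$. The derivative of $\log F_i$ with respect to $\log x_j$ is $x_j/(x_j+x_k)$, which can be arbitrarily large. In contrast, $H_i(z)$ is $z_j+\log_\rho\bigl(l_j/(l_i-\rho^{-2}l_k)\bigr)$, truncated to $[0,1]$. □

**Lemma 3.** *If $c\ge0$ and $z'\le z+c\mathbf 1$, then $H(z')\le H(z)+c\mathbf 1$. In particular, $H$ is nonexpansive in the maximum norm. At dyadic points, $H$ can be evaluated to within $2^{-b}$ in time polynomial in $b$ and the input.*

*Proof.* We have $v^i(z',t+c)\le v^i(z,t)$. So if $t$ passes for $(i,z)$, then $t+c$ passes for $(i,z')$. This gives the inequality.

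To evaluate $H_i(z)$, maintain a dyadic interval that contains it, starting with $[0,1]$. Let $t$ be its midpoint and $\theta$ a quarter of its length. By approximating powers of $\rho$, compute $\hat v\in\overline{\mathbb Q}^n$ with $v^i(z,t+\theta)\le\hat v\le v^i(z,t)$, and evaluate $F_i(\hat v)$ exactly. If $F_i(\hat v)\le l_i$, then $t+\theta$ passes and $H_i(z)\le t+\theta$. Otherwise $t$ does not pass and $H_i(z)\ge t$. In both cases the interval shrinks to at most $\frac34$ of its length. □

The next lemma shows that freezing loses nothing for inductive vectors above $\langle1\rangle l$.

**Lemma 4.** *Let $w\ge\langle1\rangle l$ be inductive. For $k\in I$ put $\zeta_k=\max\{t\in[0,1]\mid\langle1+t\rangle l_k\le w_k\}$. Then $H(\zeta)\le\zeta$.*

*Proof.* Let $i\in I$. We may assume $\zeta_i<1$. Then $w_i=\langle1+\zeta_i\rangle l_i=\alpha l_i$, where $\alpha=\rho^{s_i(1+\zeta_i)}$. Put $v=v^i(\zeta,\zeta_i)$. By (1),
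$$\alpha v_k=\begin{cases}\langle1+\zeta_k\rangle l_k&\text{if }k\in I,\ s_k=s_i,\\ \langle1-\zeta_i\rangle l_k&\text{if }k\in I,\ s_k\ne s_i,\\ l_k&\text{if }k\notin I.\end{cases}$$
In each case $\alpha v_k\le w_k$. Hence $\alpha F_i(v)=F_i(\alpha v)\le F_i(w)\le w_i=\alpha l_i$. So $\zeta_i$ passes for $(i,\zeta)$. □

In the other direction, a small approximate post-fixpoint of $H$ can be turned into a vector that is exactly inductive.

**Lemma 5.** *Assume $F_i(\langle1\rangle l)\le l_i$ for all $i\notin I$. One can compute in polynomial time a power of two $\eta\le\frac1{64}$ with the following property. From any dyadic $z\in[0,\frac14]^I$ with $H(z)\le z+2\eta\mathbf 1$, one can compute in polynomial time an inductive $u\in\overline{\mathbb Q}^n$ with $l\le u\le\langle1\rangle l$.*

*Proof.* We fix $\eta$ at the end. For $i\in I$ put $t_i=z_i+4\eta\le\frac13$. Since $H_i(z)<z_i+3\eta<1$, the number $z_i+3\eta$ passes. Compute $\hat v^i\in\overline{\mathbb Q}^n$ with
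$$v^i(z,t_i)\le\hat v^i\le v^i(z,z_i+3\eta).$$
This vector has the type of $l$, and $F_i(\hat v^i)\le l_i$. Let $I_0$ be the set of $i\in I$ with $F_i(\hat v^i)=-\infty$. For $i\in I\setminus I_0$, let $Y_i$ be the set that Lemma 1 provides at $\hat v^i$. Fix $x_k=l_k$ for $k\notin I$ and consider the linear inequalities
$$l_k\le x_k\le(1+\tfrac\varepsilon2)^{s_k}l_k\quad(k\in I),\qquad y^Tx\le x_i\quad(i\in I\setminus I_0,\ y\in Y_i).\tag{2}$$
We will use that $\rho^{1/4}\le1+\frac\varepsilon2\le\rho^{2/3}$ for $0<\varepsilon\le1$.

*Every solution $x$ of (2) is inductive.* We have $l\le x\le\langle\frac23\rangle l$. For $i\notin I$, the assumption gives $F_i(x)\le l_i=x_i$. For $i\in I\setminus I_0$, Lemma 1 gives $F_i(x)\le x_i$. Let $i\in I_0$. By (1), the entry of $\rho^{s_i}v^i(z,t_i)$ at $k\in I$ is $\langle1+z_k-t_i\rangle l_k$ or $\langle1\rangle l_k$. Hence $x\le\langle\frac23\rangle l\le\rho^{s_i}\hat v^i$, and homogeneity gives $F_i(x)=-\infty$.

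*System (2) is nearly feasible.* Put $\tilde x_k=\langle z_k\rangle l_k$ for $k\in I$ and $\tilde x_k=l_k$ otherwise. This vector satisfies the first group of inequalities. By (1), the entry of $\rho^{s_it_i}v^i(z,t_i)$ at $k\in I$ is $\langle z_k\rangle l_k$ or $\langle2-t_i\rangle l_k$. Hence $\tilde x\le\rho^{s_it_i}\hat v^i$. For $i\in I\setminus I_0$ and $y\in Y_i$ it follows that
$$y^T\tilde x\le\rho^{s_it_i}\,y^T\hat v^i\le\rho^{s_it_i}l_i=\langle4\eta\rangle\tilde x_i\le\tilde x_i+8\eta|l_i| .$$

*System (2) is feasible.* Write it as $Cx\le d$. By Lemma 1, its size has a polynomial bound that does not depend on $z$ or $\eta$. If it is infeasible, then Farkas' lemma gives a vertex $\lambda$ of $\{\lambda\ge0\mid\lambda^TC=0,\ \lambda^Td=-1\}$. Every real vector then violates some inequality by at least $1/\|\lambda\|_1\ge2^{-q}$, where $q$ is a polynomial bound known in advance. Choose $\eta$ such that $8\eta|l_i|<2^{-q}$ for all $i\in I$. Then $\tilde x$ rules out infeasibility, and linear programming finds a rational solution $u$. □

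**Lemma 6.** *In polynomial time one can compute one of the following:*

1. *an inductive $u\in\overline{\mathbb Q}^n$ with $l\le u\le\langle1\rangle l$;*
2. *an index $i$ with $l_i\in\{-\infty,0\}$ such that $w_i>l_i$ for every inductive $w\ge\langle1\rangle l$;*
3. *an index $i\in I$ such that $w_i\ge\langle\frac65\rangle l_i$ for every inductive $w\ge\langle1\rangle l$.*

*Proof.* If $F_i(\langle1\rangle l)>l_i$ for some $i\notin I$, then $i$ satisfies (2) of the lemma by monotonicity. Otherwise the assumption of Lemma 5 holds. If $I$ is empty, return $u=l$. If not, take $\eta$ from Lemma 5. By Lemma 3 and Theorem 2, we can compute a dyadic $z$ with
$$\|(1-\eta)H(z)-z\|_\infty\le\eta^2 .$$
In particular, $H(z)\le z+2\eta\mathbf 1$. If $z\le\frac14\mathbf 1$, Lemma 5 yields the first outcome.

Otherwise choose $i$ with $z_i>\frac14$. Let $w\ge\langle1\rangle l$ be inductive, let $\zeta$ be as in Lemma 4, and let $c\ge0$ be least with $z\le\zeta+c\mathbf 1$. Lemmas 3 and 4 give
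$$z\le(1-\eta)H(z)+\eta^2\mathbf 1\le\zeta+\bigl((1-\eta)c+\eta^2\bigr)\mathbf 1 .$$
So $c\le(1-\eta)c+\eta^2$, that is, $c\le\eta$. Hence $\zeta_i>\frac14-\eta>\frac15$, which is the third outcome. □

### 3.2 The Result

Lemma 2, applied to $\mathcal E^{+\varepsilon}$, provides an integer $B=\mathrm{poly}(|\mathcal E|,\log\frac1\varepsilon)$ such that every finite nonzero entry of $\mu^{+\varepsilon}$ has absolute value in $[2^{-B},2^B]$.

**Algorithm 1** A Post-Solution of $\mathcal E$ below $\mu^{+\varepsilon}$

Set $l\leftarrow a$ and repeat the following steps.

1. Apply Lemma 6 to $l$. If it yields a vector $u$, return $u$. Otherwise it yields an index $i$.
2. Update $l_i$ according to its current value:
   - if $l_i=-\infty$, set $l_i\leftarrow-2^{B+1}$;
   - if $l_i=0$, set $l_i\leftarrow2^{-B-1}$;
   - otherwise, replace $l_i$ by an integer multiple of $\varepsilon2^{-B-8}$ in $[\langle\frac1{10}\rangle l_i,\langle\frac15\rangle l_i]$.
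3. If now $l_i>2^B$, set $l_i\leftarrow\infty$. If $-2^{-B}<l_i<0$, set $l_i\leftarrow0$.

**Theorem 3.** *For every system $\mathcal E$ of rational equations with LP and every $\varepsilon\in\{1,\frac12,\frac14,\dots\}$, Algorithm 1 computes a post-solution $u\in\overline{\mathbb Q}^n$ of $\mathcal E$ with*
$$\mu^*\le u\le\mu^{+\varepsilon}$$
*in time $\varepsilon^{-1}\,\mathrm{poly}(|\mathcal E|,\log\frac1\varepsilon)$. The size of $u$ is $\mathrm{poly}(|\mathcal E|,\log\frac1\varepsilon)$.*

*Proof.* We show that $a\le l$ and $\langle1\rangle l\le\mu^{+\varepsilon}$ hold throughout. Both hold initially, and $l$ only increases. Apply the guarantee of Lemma 6 to $w=\mu^{+\varepsilon}$.

- If $l_i=-\infty$, then $w_i>-\infty$, and so $w_i\ge-2^B\ge\langle1\rangle(-2^{B+1})$.
- If $l_i=0$, then $w_i>0$, and so $w_i\ge2^{-B}\ge\langle1\rangle2^{-B-1}$.
- Otherwise $w_i\ge\langle1\rangle\langle\frac15\rangle l_i$.

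Thus step 2 preserves the invariant. Step 3 preserves it by the choice of $B$. The returned vector is inductive and satisfies $a\le l\le u\le\langle1\rangle l\le\mu^{+\varepsilon}$. It is therefore a post-solution of $\mathcal E$, and $\mu^*\le u$.

The index of a constant equation is never reported, because there $\mu^{+\varepsilon}_i=\langle1\rangle l_i$. At the start of a round, every other finite nonzero entry of $l$ has absolute value in $[2^{-B-1},2^{B+1}]$. The interval in step 2 has length at least $\varepsilon|l_i|/40$, so it contains a multiple as required. Binary search finds one by comparing tenth powers. Consequently $l$ always has size $\mathrm{poly}(|\mathcal E|,\log\frac1\varepsilon)$, and so do the cost of a round and the size of $u$.

Each update of a finite nonzero entry changes its absolute value by a factor of at least $\rho^{1/10}$. An entry crosses the negative range and the positive range at most once each. Hence there are $O(nB/\varepsilon)$ rounds. □

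## 4 Exact Least Solutions

Relaxing $\mathcal E^{-\varepsilon}$ gives back $\mathcal E$. Running Algorithm 1 on both systems therefore yields an *enclosure*
$$\mu^{-\varepsilon}\le\underline u\le\mu^*\le\overline u\le\mu^{+\varepsilon}.\tag{3}$$
Call a maximum $\mathbf x_p\vee\mathbf x_q$ *$\varepsilon$-undecided* if $\mu_p^{+\varepsilon}>\mu_q^{-\varepsilon}$ and $\mu_q^{+\varepsilon}>\mu_p^{-\varepsilon}$. Let $k(\varepsilon)\le m$ be the number of these maxima, and put
$$\omega=\min\{j\ge0\mid k(2^{-j})\le j\}\le m .$$

**Theorem 4.** *The least solution of every system $\mathcal E$ of rational equations with LP can be computed exactly in time $2^\omega\,\mathrm{poly}(|\mathcal E|)$, without knowledge of $\omega$.*

*Proof.* For $j=0,1,\dots$, compute (3) with $\varepsilon=2^{-j}$. Stop as soon as at most $j$ maxima satisfy both $\overline u_p>\underline u_q$ and $\overline u_q>\underline u_p$. Such maxima are $\varepsilon$-undecided, so we stop at some $j\le\omega$.

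Every other maximum satisfies $\overline u_q\le\underline u_p$, possibly after exchanging $p$ and $q$. Replace it by $\mathbf x_p$. Then replace each right-hand side $e_i$ by $e_i\vee\underline u_i$. Let $\mu'$ be the least solution of the new system. By Theorem 1, it can be computed in time $2^j\,\mathrm{poly}(|\mathcal E|)$.

The vector $\mu^*$ is a post-solution of the new system, so $\underline u\le\mu'\le\mu^*\le\overline u$. Each deleted operand therefore satisfies $\mu'_q\le\overline u_q\le\underline u_p\le\mu'_p$. Hence $\mu'$ is a post-solution of $\mathcal E$, and $\mu'=\mu^*$. □

The theorem does not promise a gain on every input. Operands that tie at $\mu^*$ may stay undecided, and lowering the constants may make an LP infeasible. We now show that random noise makes $\omega$ logarithmic.

Fix a rational $0<\sigma\le1$ and a power of two $D\ge2^m$. A *random factor* is uniformly distributed on $\{1+\sigma j/D\mid j=0,\dots,D-1\}$. All random factors are independent. Let $N$ be the total size of the input, including $\sigma$ and $D$ in binary. For the rest of this section, $\mu^*$ and $\mu^{\pm\varepsilon}$ refer to the perturbed system.

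**Lemma 7.** *Multiply each finite nonzero constant by a random factor. If $\varepsilon\ge1/D$ and $\varphi:\overline{\mathbb R}^n\to[0,1]$ is monotone, then*
$$\mathbb E\bigl[\varphi(\mu^{+\varepsilon})-\varphi(\mu^{-\varepsilon})\bigr]\le6n\varepsilon/\sigma .$$

*Proof.* Number the possible values of each perturbed constant $0,\dots,D-1$ in increasing order. Let $J$ be the random vector of these numbers and $\mu(J)$ the corresponding least solution, which is monotone in $J$.

Consecutive values of a constant $a$ differ by $\sigma|a|/D$, and $\langle\pm1\rangle$ moves a value by at most $2\varepsilon|a|$. Put $r=\lceil2\varepsilon D/\sigma\rceil\le3\varepsilon D/\sigma$. The vector $J'=(J+r\mathbf 1)\bmod D$ has the same distribution as $J$. With probability at least $1-nr/D$ no entry wraps around, and then $\mu^{+\varepsilon}\le\mu(J')$. Hence $\mathbb E\varphi(\mu^{+\varepsilon})\le\mathbb E\varphi(\mu(J))+nr/D$. In the same way, $\mathbb E\varphi(\mu^{-\varepsilon})\ge\mathbb E\varphi(\mu(J))-nr/D$. □

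**Theorem 5.** *Let $\mathcal E$ be any system of rational equations with LP.*

1. *Fix $c\in\overline{\mathbb Q}^n$, and multiply each finite nonzero constant of $\mathcal E$ by a random factor. Whether $\mu^*\le c$ can be decided in expected time $\mathrm{poly}(N)/\sigma$.*
2. *Multiply, in addition, each operand of each maximum by a random factor. For every $0<\delta<1$, with probability at least $1-\delta$, the algorithm of Theorem 4 computes $\mu^*$ in time $\mathrm{poly}(N)/(\sigma^4\delta^2)$.*

*Both algorithms are deterministic and correct for every outcome of the perturbation.*

*Proof.* *Part 1.* For $j=0,\dots,m$, compute (3) with $\varepsilon=2^{-j}$. Answer yes if $\overline u\le c$, and no if $\underline u\not\le c$. If no stage answers, apply Theorem 1.

If stage $j$ gives no answer, then $\mu^{-\varepsilon}\le c$ and $\mu^{+\varepsilon}\not\le c$. By Lemma 7, applied to the indicator of $x\not\le c$, this has probability at most $6n2^{-j}/\sigma$. The following stage, or the final call if $j=m$, costs $2^j\,\mathrm{poly}(N)$. Summing over $j$ proves the claim.

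*Part 2.* The perturbed operands are variables of the normal form, and we include them in $n$. Let $4\le j\le m$, $\varepsilon=2^{-j}$ and $\theta=\sqrt\varepsilon\le\frac14$. By Lemma 2 there is $B=\mathrm{poly}(N)$ such that, in every outcome, all entries of $\mu^*$ and $\mu^{\pm\varepsilon}$ lie in the five classes
$$\{-\infty\},\quad[-2^B,-2^{-B}],\quad\{0\},\quad[2^{-B},2^B],\quad\{\infty\}.$$
Choose an odd monotone function $\psi$ on $\overline{\mathbb R}$ with $\psi(x)=B+1+\log_2x$ on the fourth class and $\psi(\infty)=2B+2$. Its range lies in an interval of length $W=4B+4$. The images of different classes are at least $1$ apart.

Condition on the factors of the operands. Lemma 7, Markov's inequality and a union bound show that
$$\psi(\mu_i^{+\varepsilon})-\psi(\mu_i^{-\varepsilon})\le\theta\quad\text{for all }i\tag{4}$$
fails with probability at most $6n^2W\theta/\sigma$.

Suppose that (4) holds and that some maximum is $\varepsilon$-undecided. The $\psi$-values of its operands at $\mu^*$ then differ by at most $2\theta$. So the values of both operands at $\mu^*$ and $\mu^{\pm\varepsilon}$ all lie in one class. This class is not a singleton, because the inequalities defining "undecided" are strict. Hence the maximum has a *near tie*: its operands at $\mu^*$ are finite, nonzero, of equal sign, and within a factor $2^{2\theta}$ of each other.

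We bound the probability of a near tie at $\mathbf x_i=\beta_1\mathbf x_p\vee\beta_2\mathbf x_q$. Condition on all random factors except $\beta_1$ and $\beta_2$. For $y\in\overline{\mathbb R}$, let $h(y)$ be the least solution after this equation is replaced by $\mathbf x_i=y$ and the variables for its two operands are dropped. The map $h$ is monotone and does not depend on $\beta_1,\beta_2$.

For $y=\mu_i^*$ we have $h(y)=\mu^*$ on the remaining variables. Indeed, $\mu^*$ solves the modified system, so $h(y)\le\mu^*$. By monotonicity, $h(y)$ is then a post-solution of the unmodified system, so $\mu^*\le h(y)$.

The triple $\bigl(\lfloor\psi(h_r(y))/\theta\rfloor\bigr)_{r=i,p,q}$ is monotone in $y$, and therefore takes at most $3(W/\theta+2)$ values. In a near tie,
$$\bigl|\log_2\beta_1+\log_2|\mu_p^*|-\log_2|\mu_i^*|\bigr|\le2\theta,$$
and likewise for $\beta_2$ and $q$. Each value of the triple thus confines $\log_2\beta_1$ and $\log_2\beta_2$ to fixed intervals of length $6\theta$. It confines $\beta_1,\beta_2\in[1,2)$ to intervals of length $9\theta$. A random factor falls into such an interval with probability at most $9\theta/\sigma+1/D\le10\theta/\sigma$. So a near tie has probability at most
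$$3(W/\theta+2)(10\theta/\sigma)^2=O(W\theta/\sigma^2).$$

Summing over the maxima gives $\Pr[k(2^{-j})>0]\le P\,2^{-j/2}/\sigma^2$ with $P=\mathrm{poly}(N)$. Take the least $j\ge4$ for which this bound is at most $\delta$. If $j\le m$, then $\omega\le j$ with probability at least $1-\delta$. If $j>m$, then $\omega\le j$ always. Since $2^j=O(P^2/(\sigma^4\delta^2))$, Theorem 4 completes the proof. □

## 5 Analyzing Affine Programs

As in [11], an *affine program* $G$ is a control flow graph with a start point $\mathsf{st}$ and real-valued variables $\mathbf x$. Its edges carry assignments $\mathbf x:=A\mathbf x+b$, guards $A\mathbf x+b\ge0$ or nondeterministic assignments $\mathbf x_k:=\,?$. We assume rational data.

A rational template matrix $T$ associates the polyhedron $\{x\mid Tx\le d\}$ with each vector of bounds $d$. An *inductive template invariant* assigns such a vector to each program point. All bounds at $\mathsf{st}$ must be $\infty$, and each edge must map the polyhedron at its source into the polyhedron at its target. The least such invariant is the abstract semantics $V^\sharp(G)$.

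For $\tau\ge0$, let $G^\tau$ be the program with *tolerance* $\tau$: each execution of an assignment or guard may use $\beta b$ in place of $b$, for any $\beta\in[(1+\tau)^{-1},1+\tau]$. The matrices $A$ and $T$ do not change.

*Example 3.* In $G^\tau$, the statement $\mathbf x_1:=2\mathbf x_1-\mathbf x_2+1$ adds a number between $(1+\tau)^{-1}$ and $1+\tau$ to $2\mathbf x_1-\mathbf x_2$. The guard $\mathbf x_1\le100$ admits values up to $100(1+\tau)$. The statements $\mathbf x_1:=\mathbf x_2$ and $\mathbf x_1\le\mathbf x_2$ keep their meaning. □

We adapt the translation of [11] by making $\beta$ an unknown of the linear programs. The system $\mathcal E_G$ has a variable $\mathbf x_{p,i}$ for each program point $p$ and each row $T_i$ of $T$. Write $\mathbf x_p$ for the vector of variables at $p$. An edge from $p$ to $q$ contributes the following LP expression to $\mathbf x_{q,i}$, where $\mathbf 1_k$ is the $k$-th unit vector.

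| statement | expression |
|---|---|
| $\mathbf x:=A\mathbf x+b$ | $\sup\{T_i(Ax+\beta b) : Tx\le\mathbf x_p,\ \beta\le1,\ -\beta\le-1\}$ |
| $A\mathbf x+b\ge0$ | $\sup\{T_ix : Tx\le\mathbf x_p,\ -Ax-\beta b\le0,\ \beta\le1,\ -\beta\le-1\}$ |
| $\mathbf x_k:=\,?$ | $\sup\{T_i(x+t\mathbf 1_k) : Tx\le\mathbf x_p,\ t\in\mathbb R\}$ |

We set $\mathbf x_{\mathsf{st},i}=\infty$. Every other variable equals the maximum of its contributions, or $-\infty$ if there are none. Each expression is the exact supremum of $T_i$ over the image of the source polyhedron. So the post-solutions of $\mathcal E_G$ are the inductive template invariants of $G$.

The only finite nonzero constants of $\mathcal E_G$ are the bounds $1$ and $-1$ on $\beta$ and $-\beta$. For $\lambda>0$, let $\mathcal E_G(\lambda)$ be the system with $\lambda$ and $-1/\lambda$ in their places. Then $\mathcal E_G(1+\tau)$ has least solution $V^\sharp(G^\tau)$, and $\mathcal E_G(\lambda)^{\pm\varepsilon}=\mathcal E_G(\lambda\rho^{\pm1})$.

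**Theorem 6.** *Let $G$ be an affine program and $T$ a template matrix, and let $N$ be the total input size.*

1. *An inductive template invariant $U$ of $G$ with $V^\sharp(G)\le U\le V^\sharp(G^\varepsilon)$ can be computed in time $\varepsilon^{-1}\,\mathrm{poly}(N,\log\frac1\varepsilon)$.*
2. *Fix a vector of bounds $c$ over $\overline{\mathbb Q}$, and let $1+\tau$ be a random factor as in Section 4. Whether $V^\sharp(G^\tau)\le c$ can be decided exactly in expected time $\mathrm{poly}(N)/\sigma$.*

*Proof.* Part 1 is Theorem 3 for $\mathcal E_G$. For part 2, apply the algorithm of Theorem 5(1) to $\mathcal E_G(\lambda)$ with $\lambda=1+\tau$. If the stage with parameter $\varepsilon\ge1/D$ gives no answer, then $c$ bounds the least solution of $\mathcal E_G(\lambda/\rho)$ but not that of $\mathcal E_G(\lambda\rho)$. By monotonicity, any two values of $\lambda$ with this property have ratio at most $\rho^2\le1+3\varepsilon$. Those in $[1,2)$ thus lie in an interval of length $6\varepsilon$, which has probability at most $7\varepsilon/\sigma$. The summation from the proof of Theorem 5(1) now applies. □

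## 6 Lower Bounds

Exponential lower bounds for strategy improvement are known for parity games [7] and for succinct control flow graphs [10]. We need the exact base of the exponential. Our systems contain no LP operators. They encode an iterated tent map, a device familiar from lower bounds for neural networks [21], with monotone operations:
$$\mathbf y_0=2\mathbf x,\quad\mathbf z_0=0,\quad\mathbf y_{i+1}=\mathbf y_i\wedge(\mathbf z_i+2^{-i}),\quad\mathbf z_{i+1}=\mathbf z_i\vee(\mathbf y_i-2^{-i}).\tag{5}$$
Let $\mathbf x$ have a value $x\in[0,1]$. By induction, $\mathbf y_i=x+w_i$ and $\mathbf z_i=x-w_i$, where
$$w_0=x,\qquad w_{i+1}=\min(w_i,\,2^{-i}-w_i),\qquad0\le w_i\le2^{-i}.$$

The strong exponential time hypothesis (SETH) [13] implies that there is no $c>0$ for which satisfiability of CNF formulas with $K$ variables and $M$ clauses can be decided in time $2^{(1-c)K}\mathrm{poly}(K,M)$.

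**Theorem 7.** *Assume SETH and let $0<c<1$. Even without LP operators, least solutions cannot be computed in time $2^{(1-c)m}\mathrm{poly}(|\mathcal E|)$. Nor can a vector between $\mu^*$ and $\mu^{+\varepsilon}$ be computed in time $\varepsilon^{-(1-c)}\mathrm{poly}(|\mathcal E|,\log\frac1\varepsilon)$.*

*Proof.* Take a formula with $M$ nonempty clauses over $X_0,\dots,X_{K-1}$, and use (5) for $i=0,\dots,K$. Put $d_i=w_i-2^{-i-1}$. A value $x\in[0,1]$ encodes the assignment in which $X_i$ is true exactly if $d_i\le0$. Represent the literals $X_i$ and $\neg X_i$ by
$$\tfrac12(\mathbf y_i+\mathbf z_{i+1})\qquad\text{and}\qquad\tfrac12(\mathbf z_i+\mathbf z_{i+1})+2^{-i-1}.$$
Their values are $x+\max(d_i,0)$ and $x+\max(-d_i,0)$. So a true literal has value $x$ and a false one has value $x+|d_i|$. Moreover, $|d_i|=2^{-i-1}-w_{i+1}\ge w_{i+2}\ge w_{K+1}$.

For a clause $C$, let $e_C$ be the minimum of the expressions of its literals. Put $\gamma=2^{-K-2}/(M+1)$ and add the equation
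$$\mathbf x=0\vee(1\wedge g),\qquad g=\tfrac1{M+1}\Bigl(\mathbf z_{K+1}+2^{-K-1}+\sum_Ce_C\Bigr)-\gamma .$$
The system has polynomial size and $m=K+2$ maxima. Let $\varepsilon$ be the largest power of two with $3\varepsilon\le\gamma$, so that $1/\varepsilon=O(M2^K)$.

Suppose the formula is unsatisfiable. For every $x\in[0,1]$, all $e_C$ are at least $x$ and one of them is at least $x+w_{K+1}$. Hence $g\ge x+\gamma$, and $\mu^*(\mathbf x)=1$.

Suppose it has a satisfying assignment. Put $w_K=2^{-K-1}$. For $i=K-1,\dots,0$, put $w_i=w_{i+1}$ if $X_i$ is true, and $w_i=2^{-i}-w_{i+1}$ otherwise. Then $x=w_0$ lies in $(0,1)$ and encodes the assignment, and $w_{K+1}=2^{-K-1}$. Hence $g=x-\gamma$. With $x$ fixed, relaxing the constants changes each $\mathbf y_i$ and $\mathbf z_i$ by at most $2\varepsilon$, and $g$ by at most $3\varepsilon\le\gamma$. So $x$ extends to a post-solution of $\mathcal E^{+\varepsilon}$, and $\mu^{+\varepsilon}(\mathbf x)<1$.

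Any vector between $\mu^*$ and $\mu^{+\varepsilon}$, including $\mu^*$ itself, thus decides satisfiability. Both claims follow. □

For max-strategy iteration no hypothesis is needed. The algorithm of [11] adds the alternative $-\infty$ to each right-hand side and starts with the assignment $\mu\equiv-\infty$. An *improvement step* selects one operand of each maximum in such a way that $\mu$ is a pre-solution of the selected system. It then replaces $\mu$ by the least solution of that system above $\mu$.

**Theorem 8.** *For every $m\ge3$ there is a system with $m$ maxima and $O(m)$ variables and operators on which every sequence of improvement steps that reaches $\mu^*$ has length at least $2^{m-3}$.*

*Proof.* Put $K=m-1$ and $c=2^{1-K}$. Use (5) for $i<K$, together with $\mathbf x=0\vee(1\wedge(\mathbf z_K+c))$. Let $f(x)$ be the value of this right-hand side after substituting (5). On $[0,1]$ we have $f(x)=\min(1,x-w_K+c)\le x+c$. Since $w_K<c$, we have $\mu^*(\mathbf x)=1$.

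For a selected system, the same substitution gives a function $\tilde f\le f$. It has the form $\tilde f(x)=\min(2x+c_1,c_2)$ with $c_1,c_2\in\overline{\mathbb R}$ and $c_2\le1$.

Put $x_0=\max(\mu(\mathbf x),0)$. We claim that $\tilde f(x)\le x$ for some $x\in[x_0,x_0+2c]$. If $x_0$ does not qualify, then $x_0+c_1>0$. Suppose that $c_2>x_0+2c$, and choose $x$ with $x_0+c<x<c_2-c$. Then $x\in[0,1]$ and $\tilde f(x)>x+c\ge f(x)$, a contradiction. So $c_2\le x_0+2c$, and $x=x_0+2c$ qualifies.

Extend such an $x$ by evaluating the selected equations of (5) in order. This gives a post-solution of the selected system. It lies above $\mu$, because $\mu$ is a pre-solution and $\mu(\mathbf x)\le x$. The step therefore increases $\max(\mu(\mathbf x),0)$ by at most $2c=2^{3-m}$. This quantity must grow from $0$ to $1$. □

So the bound $n2^m$ of [11] on strategy updates is tight up to a factor $O(n)$, whatever improvement rule is used.

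## 7 Conclusion

For every system of rational equations with LP, we obtained in polynomial time for fixed $\varepsilon$, and with nearly linear dependence on $1/\varepsilon$, a post-solution that is as precise as the least solution for $\varepsilon$-relaxed constants. This gives a precision guarantee for template invariants of all affine programs. It also gives exact algorithms that are polynomial under random perturbation. Under SETH, exact solving stays exponential in the worst case.

Our polynomials inherit the degree of the algorithm in Theorem 2, and we make no claim of practical speed. We leave open whether $V^\sharp(G)$ can be computed exactly in smoothed polynomial time when the noise is applied to the statements of $G$ rather than to its equations.
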